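# The Number of Bends on the Solution Path of the Slab Support Vector Machine

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eigensatz, Giesen and Manjunath proved that the solution of the slab support vector machine (slab SVM) is a piecewise linear function of the slab width, and conjectured that the number of bends can be exponential. We prove the conjecture and determine the worst case up to a factor 3/2: for $n$ linearly independent points it lies between $(3^{n-1}-1)/2$ and $(3^n-2n-1)/4$. The first number is the exact maximum if some point keeps a positive coefficient along the whole path. Exponential paths also occur in the setting of surface reconstruction, where the kernel is Gaussian and the dimension is fixed. There can be $\Omega(3^{n/2})$ bends already for points on a line, and $\Omega(3^{n(d-1)/(d+1)})$ bends in $\mathbb{R}^d$.

## 1 Introduction

When a geometric or statistical model depends on a parameter that is hard to choose, it is attractive to compute the model for all parameter values and to choose afterwards. For this to be practical the family of solutions needs a finite description, and the description has to be short. Piecewise linearity provides the first property, but says little about the second.

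Here we study the length of this description for the slab SVM [SGS04], a method for implicit surface reconstruction. It encloses $n$ points of a Hilbert space between two parallel hyperplanes far from the origin, and a parameter $\delta$ controls the gap between the hyperplanes. Eigensatz, Giesen and Manjunath [EGM08, Theorem 4] showed that the solution is piecewise linear in $\delta$. They asked for the number of bends and conjectured that it can be exponential in $n$.

We make their theorem quantitative in two ways. Theorem 6 shows that the largest possible number $B(n)$ of bends satisfies
$$\frac{3^{n-1}-1}{2}\le B(n)\le\frac{3^n-2n-1}{4}.$$
In surface reconstruction, however, the Gram matrix cannot be chosen freely. It is the Gaussian kernel matrix of points in a space of fixed dimension, and so has only $O(n)$ degrees of freedom. Theorem 9 shows that the worst case remains exponential. The base of the exponential is at least $\sqrt3$ in every dimension, including dimension one, and it tends to the optimal value 3 as the dimension grows.

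The closest earlier results concern other problems. For the classification SVM, whose path was described by Hastie et al. [HRTZ04], Gärtner, Jaggi and Maria [GJM12] constructed $\Theta(2^{n/2})$ bends in dimension $n/2-1$. Mairal and Yu [MY12] showed that a Lasso path with $p$ variables has exactly $(3^p+1)/2$ segments in the worst case. Both constructions use the linear kernel and a growing dimension. The dual of the slab SVM is a Lasso with a sum constraint, of the kind used in portfolio selection [BDD+09, SH26]. Recent work on the constrained Lasso [HBL26] derives its exponential worst case from the unconstrained special case, which does not cover a prescribed constraint.

We owe two ideas to Mairal and Yu: a hierarchy of variables in which each level triples the path, and the counting of sign patterns in antipodal pairs. Our upper bound improves on that count, which is about $3^n/2$, by using a theorem on intersecting set families. For the lower bounds we reduce the hierarchy to an open condition on a Gram matrix, and then realize this condition by derivatives of widely spaced Gaussians.

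## 2 The slab SVM

As in [EGM08], the data points $x_1,\dots,x_n$ are linearly independent vectors in a Hilbert space $\mathcal H$. For $\delta>0$ the slab SVM is
$$\min_{w,\rho}\ \tfrac12\|w\|^2-\rho\qquad\text{s.t.}\quad\rho\le\langle w,x_i\rangle\le\rho+\delta\quad(i=1,\dots,n).$$
Let $\alpha_i,\beta_i\ge0$ be the multipliers of the lower and upper constraint for $x_i$. At most one of them is non-zero, so both are determined by the *coefficient* $\gamma_i=\alpha_i-\beta_i$. With $s_i=\langle w,x_i\rangle-\rho$, the necessary and sufficient optimality conditions are
$$w=\sum_i\gamma_ix_i,\quad\sum_i\gamma_i=1,\quad0\le s_i\le\delta,\quad\gamma_i>0\Rightarrow s_i=0,\quad\gamma_i<0\Rightarrow s_i=\delta.\tag{1}$$
The vector $\gamma$ solves the dual problem
$$\min_\gamma\ \tfrac12\Big\|\sum_i\gamma_ix_i\Big\|^2+\delta\sum_i\max(-\gamma_i,0)\qquad\text{s.t.}\quad\sum_i\gamma_i=1.\tag{2}$$
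This problem is strictly convex, so $\gamma$ and $w$ are unique. So is $\rho$, because some $\gamma_i$ is positive.

For constructions a scale-free form of (1) is more convenient. Suppose that $f=\sum_i\omega_ix_i$ and $t>0$ satisfy
$$1\le\langle f,x_i\rangle\le1+t,\quad\omega_i>0\Rightarrow\langle f,x_i\rangle=1,\quad\omega_i<0\Rightarrow\langle f,x_i\rangle=1+t.\tag{3}$$
Then $\sum_i\omega_i\ge\sum_i\omega_i\langle f,x_i\rangle=\|f\|^2>0$. Dividing $(\omega,f,1,t)$ by $\sum_i\omega_i$ gives a solution $(\gamma,w,\rho,\delta)$ of (1).

## 3 Patterns and bends

The *pattern* at $\delta$ is the pair $(P,N)$ with $P=\{i:\gamma_i>0\}$ and $N=\{i:\gamma_i<0\}$. The set $P$ is never empty. We say that the pattern

(a) is *mixed*, if $N\neq\emptyset$,

(b) occurs *strictly* at $\delta$, if $0<s_i<\delta$ for all $i\notin P\cup N$.

A *bend* is a value $\delta>0$ that has no neighborhood on which $\gamma$, or equivalently $w$, is affine. The first lemma recovers piecewise linearity and reduces counting bends to counting patterns.

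**Lemma 1** *The solution is continuous and piecewise linear in $\delta$. The number of bends is at most the number of mixed patterns that occur, and at least the number of mixed patterns that occur strictly. A pattern that occurs strictly still does so after any sufficiently small perturbation of the Gram matrix.*

**Proof.** The triples $(\delta,\gamma,\rho)$ that satisfy (1) with a given pattern form a convex set, which projects injectively to the $\delta$-axis. Hence each pattern holds on an interval, and the solution is affine there. These finitely many intervals partition $(0,\infty)$. Conditions (1) are preserved under limits, so each affine piece is also valid at its endpoints in $(0,\infty)$. This gives continuity.

A coefficient $\gamma_i$ cannot take both signs arbitrarily close to some $\delta>0$, since then $s_i$ would equal both $0$ and $\delta$ there. Thus the pattern is constant on every open interval on which $\gamma$ is affine. It follows that the number of bends is one less than the number of patterns whose interval has positive length.

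If $N=\emptyset$, then (1) implies that $w$ is the point of the convex hull of the data closest to the origin. Conversely, this point is the solution for all large $\delta$. So exactly one pattern is not mixed, and its interval has positive length. By continuity, the interval of a pattern that occurs strictly also has positive length. This proves both bounds.

Finally, fix $\delta$ and a pattern that occurs strictly at $\delta$. The equations $s_i=0$ on $P$, $s_i=\delta$ on $N$, $\gamma_i=0$ elsewhere, and $\sum_i\gamma_i=1$ form a linear system in $(\gamma,\rho)$. It is non-singular because the Gram matrix is positive definite. All remaining conditions are strict inequalities, and so they survive a small perturbation. □

The next lemma restricts which patterns can lie on the same path.

**Lemma 2** *Let $(P,N)$ and $(P',N')$ be distinct patterns that occur at $\delta$ and $\delta'$, where $\delta>\delta'$. Then $N'\not\subseteq P$ and $P'\not\subseteq N$.*

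**Proof.** We mark the solution at $\delta'$ with primes. Both coefficient vectors sum to one, so
$$\sum_i(\gamma_i-\gamma_i')(s_i-s_i')=\|w-w'\|^2>0.\tag{4}$$
Assume $N'\subseteq P$. If $\gamma_i>\gamma_i'$, then $\gamma_i>0$ or $\gamma_i'<0$. In both cases $i\in P$, and hence $s_i=0\le s_i'$. If $\gamma_i<\gamma_i'$, then either $\gamma_i<0$ and $s_i=\delta>s_i'$, or $\gamma_i'>0$ and $s_i'=0\le s_i$. Thus no term in (4) is positive, a contradiction.

For the second claim replace $(\gamma_i,s_i)$ by $(-\gamma_i,\delta-s_i)$ and $(\gamma_i',s_i')$ by $(-\gamma_i',\delta'-s_i')$. This preserves the sum in (4) and the last three conditions of (1), and it exchanges the two sets in each pattern. Hence the same argument applies. □

## 4 Cascades

All our long paths come from one model system. Fix $p\ge1$, and put
$$b_k=p+1-k,\qquad c_k=b_k+1\qquad(k=1,\dots,p+1).$$
Let $c=(c_1,\dots,c_p)$, and let $L$ be the $p\times p$ matrix with $L_{kj}=1$ for $j<k$ and $L_{kj}=0$ otherwise. We call a sign vector in $\{+,0,-\}^p$ *admissible* if it is non-zero and its first non-zero entry is negative. There are $(3^p-1)/2$ admissible sign vectors.

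**Lemma 3** *There are $\varepsilon_p,C_p>0$ with the following property. Let $A$ be a matrix with $|A_{kj}-L_{kj}|<\varepsilon_p$ for all $k,j$. Then for every admissible sign vector there are $\tau>0$ and $r\in\mathbb R^p$ with these signs such that $|r_k|\le C_p\tau$ for all $k$, and $u=\tau c+Ar$ satisfies*
$$u_k=0\ \text{ if }r_k>0,\qquad u_k=b_k\ \text{ if }r_k<0,\qquad0<u_k<b_k\ \text{ if }r_k=0.$$

**Proof.** Let $k_1<\dots<k_m$ be the support of the sign vector. Let $\bar u_i\in\{0,b_{k_i}\}$ be the value required of $u_{k_i}$, so that $\bar u_1=b_{k_1}$. Put $k_{m+1}=p+1$ and $\bar u_{m+1}=0$.

First let $A=L$, and extend $u$ by $u_{p+1}=\tau c_{p+1}+\sum_jr_j$. Set $r_k=0$ outside the support, and
$$\tau=b_{k_1}/c_{k_1}\in(0,1),\qquad r_{k_i}=\bar u_{i+1}-\bar u_i+\tau(b_{k_i}-b_{k_{i+1}})\quad(i=1,\dots,m).$$
Then $u_{k_1}=\bar u_1$ and $u_{k_{i+1}}-u_{k_i}=\bar u_{i+1}-\bar u_i$, so $u_{k_i}=\bar u_i$ for all $i\le m+1$. If $\bar u_i=0$, then $r_{k_i}>0$. If $\bar u_i=b_{k_i}$, then $r_{k_i}\le-(1-\tau)(b_{k_i}-b_{k_{i+1}})<0$. For $k\le p$ outside the support, take the smallest $i$ with $k_i>k$. Then
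$$u_k=\bar u_i+\tau(b_k-b_{k_i})\in(0,b_k).$$

Now let $A$ vary and keep $r_{k_m}$ fixed. The equations $u_{k_i}=\bar u_i$ for $i\le m$ form a linear system in $\tau,r_{k_1},\dots,r_{k_{m-1}}$. At $A=L$ its matrix is triangular with diagonal $c_{k_1},1,\dots,1$. So its solution is continuous in $A$ near $L$, and the strict inequalities persist. As there are finitely many sign vectors, $\varepsilon_p$ and $C_p$ can be chosen to work for all of them. □

The matrix $L$ is not a Gram matrix, but it is a limit of Gram matrices with rescaled rows and columns. We say that vectors $\psi_1,\dots,\psi_p$ form an *$\varepsilon$-cascade* with real *weights* $\mu_k,\nu_k$ if $\mu_k\nu_k>0$ for all $k$ and
$$\left|\frac{\langle\psi_k,\psi_j\rangle}{\mu_k\nu_j}-L_{kj}\right|<\varepsilon\qquad\text{for all }k,j.\tag{5}$$
Multiplying $\psi_k,\mu_k,\nu_k$ by the same non-zero number preserves this property. In this way any cascade can be *normalized*, which means that $\mu_k=1/b_k$, and hence $\nu_k>0$, for all $k$.

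**Lemma 4** *Let $q\ge1$ and $0<\eta<1/3$, and put $\mu_k=\eta^{2k}$ and $\nu_k=\eta^{-2k-1}$. There is a basis of unit vectors $v_1,\dots,v_q$ of $\mathbb R^q$ such that*
$$v_k\cdot v_j=\mu_k\nu_j\quad\text{for }j<k.$$
*Moreover $\mu_k\nu_j\ge1/\eta$ for $j\ge k$. In particular, the basis is a $2\eta$-cascade.*

**Proof.** Consider the symmetric matrix with unit diagonal and off-diagonal entries $\eta^{2|k-j|-1}$. Its off-diagonal row sums are less than $2\eta/(1-\eta^2)<1$. So it is positive definite, and hence the Gram matrix of a basis. The claims follow from $\mu_k\nu_j=\eta^{2(k-j)-1}$ and $|v_k\cdot v_j|\le1$. □

To embed the model system in a slab SVM we divide the data points into *anchors* $z_l$ and *satellites* $x_1,\dots,x_p$. Let $f_0=\sum_l\omega_l^0z_l$ be the vector in the span of the anchors with $\langle f_0,z_l\rangle=1$ for all $l$. Write
$$x_k=\tilde x_k+\sum_l\theta_{kl}z_l,$$
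where $\tilde x_k$ is orthogonal to all anchors.

**Lemma 5** *Suppose that $\tilde x_1,\dots,\tilde x_p$ form a normalized $\varepsilon_p$-cascade with weights $1/b_k,\nu_k$, and that for some $\zeta>0$*
$$\langle f_0,x_k\rangle=1+\zeta c_k/b_k\ \text{ for all }k,\qquad C_p\,\zeta\sum_k|\theta_{kl}|/\nu_k<\omega_l^0\ \text{ for all }l.\tag{6}$$
*Then at least $(3^p-1)/2$ mixed patterns occur strictly.*

**Proof.** Lemma 3 applies to $A_{kj}=b_k\langle\tilde x_k,\tilde x_j\rangle/\nu_j$. Given an admissible sign vector, take $\tau,r,u$ from that lemma and put
$$t=\zeta/\tau,\qquad f=f_0+t\sum_j(r_j/\nu_j)\,\tilde x_j.$$
Then $\langle f,z_l\rangle=1$ and $\langle f,x_k\rangle=1+tu_k/b_k$. Expand $f$ in the data points. The coefficient of $x_k$ is $tr_k/\nu_k$, which has the sign of $r_k$. The coefficient of $z_l$ is $\omega_l^0-t\sum_kr_k\theta_{kl}/\nu_k$, which is positive by (6) because $t|r_k|\le C_p\zeta$. Hence (3) holds, with strict inequalities at all points whose coefficient is zero. Different admissible sign vectors give different mixed patterns. □

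## 5 The solution path

For the upper bound we use the following theorem, due to Daykin and Lovász [DL76] and independently to Schönheim and to Seymour; see [FK22, Theorem 8]. *If $\mathcal P$ is a family of subsets of a $k$-element set $S$ such that $P\cap P'\ne\emptyset$ and $P\cup P'\ne S$ for all $P,P'\in\mathcal P$, then $|\mathcal P|\le2^{k-2}$.*

**Theorem 6** *For $n\ge2$, the largest number $B(n)$ of bends on the solution path of a slab SVM with $n$ linearly independent data points satisfies*
$$\frac{3^{n-1}-1}{2}\le B(n)\le\frac{3^n-2n-1}{4}.$$
*Among the instances in which some data point has a positive coefficient for all $\delta>0$, the maximum is exactly $(3^{n-1}-1)/2$.*

**Proof.** Fix a set $S$ of $k\ge2$ indices. Let $\mathcal P$ consist of the sets $P\subseteq S$ for which $(P,S\setminus P)$ is a mixed pattern on the path. Every member of $\mathcal P$ is a non-empty proper subset of $S$. For two distinct members, named in the order of Lemma 2, we have $S\setminus P'\not\subseteq P$ and $P'\not\subseteq S\setminus P$. This says that $P\cup P'\neq S$ and $P\cap P'\ne\emptyset$. Hence $|\mathcal P|\le2^{k-2}$, and Lemma 1 gives
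$$B(n)\le\sum_{k=2}^n\binom nk2^{k-2}=\frac{3^n-2n-1}{4}.$$

Next suppose that $1\in P$ for all $\delta$. The map $(P,N)\mapsto(N\cup\{1\},P\setminus\{1\})$ splits the $3^{n-1}-1$ possible patterns other than $(\{1\},\emptyset)$ into pairs. In each pair, the negative set of either pattern is contained in the positive set of the other. By Lemma 2 at most one of the two occurs. So there are at most $(3^{n-1}-1)/2$ bends.

It remains to attain this number. Let $p=n-1$. By Lemma 4 there is a linearly independent normalized $\varepsilon_p$-cascade $\psi_1,\dots,\psi_p$. As the only anchor take a unit vector $z$ orthogonal to it, and as satellites take
$$x_k=\psi_k+(1+\zeta c_k/b_k)\,z.$$
Then $f_0=z$ and $\tilde x_k=\psi_k$, and (6) holds for small $\zeta>0$. Lemmas 5 and 1 give at least $(3^{n-1}-1)/2$ bends.

In this instance the anchor always has a positive coefficient. Indeed, putting all weight on $z$ gives the value $1/2$ in (2), so $\|w\|\le1$ for every $\delta$. In terms of the coefficients $\gamma_k$ of the satellites,
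$$w=\Big(1+\zeta\sum_k\gamma_kc_k/b_k\Big)z+\sum_k\gamma_k\psi_k.$$
Since $c_k/b_k\le2$, it follows that $\|\sum_k\gamma_k\psi_k\|^2\le4\zeta\sum_k|\gamma_k|$. By linear independence, $\sum_k|\gamma_k|=O(\zeta)$ uniformly in $\delta$. So the coefficient $1-\sum_k\gamma_k$ of $z$ is positive once $\zeta$ is small. □

## 6 Surface reconstruction

In surface reconstruction the data points are the images of sample points in $\mathbb R^d$ under the feature map $\phi$ of a Gaussian kernel with bandwidth $\sigma$. After scaling the sample we may take $\sigma=1$, so that
$$\langle\phi(y),\phi(y')\rangle=K(y,y')=e^{-|y-y'|^2/2}.$$
The map $\phi$ is smooth, and distinct points have linearly independent images. With $F(y)=y\,e^{-|y|^2/2}$ and $\Delta=y'-y$, differentiation gives
$$\begin{aligned}\langle\partial_v\phi(y),\phi(y')\rangle&=v\cdot F(\Delta),\\ \langle\partial_v\phi(y),\partial_{v'}\phi(y')\rangle&=\big(v\cdot v'-(v\cdot\Delta)(v'\cdot\Delta)\big)K(y,y').\end{aligned}\tag{7}$$

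We will place the anchors far apart and each satellite very close to an anchor. Up to scale, the vectors $\tilde x_k$ are then essentially projected derivatives of $\phi$. The equations in (6) will be solved by moving the anchors slightly.

### 6.1 Skeletons and chains

A *skeleton* is a finite set $Y\subset\mathbb R^d$ whose images serve as anchors. We write $f_0(y)$ for $\langle f_0,\phi(y)\rangle$, so that $f_0=1$ on $Y$. A *probe* is a pair $(a,v)$ of a point $a\in Y$ and a direction $v\in\mathbb R^d$. Its *slope* is $\partial_vf_0(a)$. Its *residual* is the component of $\partial_v\phi(a)$ orthogonal to all anchors.

**Lemma 7** *Let $\mathcal B\subset\mathbb R^p$ be a closed ball centered at the origin. Let the points of a skeleton $Y$ depend continuously on $\xi\in\mathcal B$ and remain distinct. Attach $p$ probes with fixed directions to these points, such that the directions at any one point are linearly independent. Let $g(\xi)\in\mathbb R^p$ be the vector of slopes, and let $T$ be an invertible matrix. Suppose that for all $\xi\in\mathcal B$*

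*(i) all coefficients $\omega_l^0$ of $f_0$ are positive,*

*(ii) the residuals form an $\varepsilon_p$-cascade, with weights independent of $\xi$,*

*(iii) $|\xi-Tg(\xi)|$ is smaller than the radius of $\mathcal B$.*

*Then for every $n\ge|Y|+p$ there are $n$ points in $\mathbb R^d$ for which at least $(3^p-1)/2$ mixed patterns occur strictly.*

**Proof.** Let the probes be $(a_k,v_k)$, with residuals $\psi_k$. By rescaling the directions and adjusting $T$, we may assume that the cascade is normalized, with weights $1/b_k,\nu_k$. For $h>0$ take the satellites $x_k=\phi(a_k+hv_k)$, and put $\zeta=h^3$. For small $h$ all sample points are distinct. Define a continuous map $g^h:\mathcal B\to\mathbb R^p$ by
$$g_k^h(\xi)=\big(f_0(a_k+hv_k)-1-\zeta c_k/b_k\big)/h.$$
Since $\phi(a_k)$ is an anchor, we have $\tilde x_k/h\to\psi_k$ and $g^h\to g$ as $h\to0$, and the $\theta_{kl}$ stay bounded. All of this holds uniformly on the compact set $\mathcal B$.

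Hence, for small $h$ and all $\xi$, the $\tilde x_k$ form a normalized $\varepsilon_p$-cascade with weights $1/b_k,h^2\nu_k$. The inequalities in (6) hold by (i), because their left sides are $O(h)$. By (iii), the map $\xi\mapsto\xi-Tg^h(\xi)$ sends $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point. There $g^h(\xi)=0$, which gives the equations in (6). Lemma 5 now proves the claim for $n=|Y|+p$.

To add one more point, first add a unit vector orthogonal to all data points. Giving it the coefficient 1 in (3) shows that every strictly occurring pattern still occurs strictly, with the new index added to $P$. The image of a sufficiently distant sample point yields an arbitrarily close Gram matrix, so Lemma 1 applies. This step can be repeated. □

We verify these hypotheses for skeletons of the following form. Fix $m\ge1$ and a unit vector $\mathbf e\in\mathbb R^d$. Let $D\to\infty$, and put $\kappa=e^{-D^2/2}$. A *chain* consists of *hubs* $a_0,\dots,a_{m+1}$ with steps
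$$\Delta_i=a_{i+1}-a_i=D\mathbf e+O(1),$$
and possibly of *pins* $a_i+\Pi_i$ for $1\le i\le m$, where $\Pi_i\perp\mathbf e$ and $|\Pi_i|=D+O(1)$. We write $\kappa_i=K(a_i,a_{i+1})=\kappa^{1+o(1)}$. The estimates below are uniform over chains with the same $O(1)$ bounds.

**Lemma 8** *In a chain all coefficients of $f_0$ tend to 1. Let $1\le i\le l\le m$, and let $\psi,\psi'$ be the residuals of probes $(a_i,v),(a_l,v')$ with bounded directions. Then*
$$\partial_vf_0(a_i)=v\cdot\big(F(\Delta_i)-F(\Delta_{i-1})+F(\Pi_i)\big)+o(\kappa),\tag{8}$$
*where $F(\Pi_i)$ is omitted if there are no pins. If $l=i$, then $\langle\psi,\psi'\rangle=v\cdot v'+o(1)$. If $l>i$, then*
$$\langle\psi,\psi'\rangle=(-\kappa_i)\cdots(-\kappa_{l-1})\Big((v\cdot\Delta_i)(v'\cdot\Delta_{l-1})-\mathbf 1_{l=i+1}\,v\cdot v'+o(1)\Big).\tag{9}$$

**Proof.** Assign level $i$ to the hub $a_i$ and to its pin. Define the *cost* of two distinct points whose levels differ by $j$ as $\max(1,j^2)$, except that a hub and a pin on adjacent levels have cost 2. The distance of a pair of cost $s$ is at least $\sqrt sD-O(1)$, so its kernel value is at most $\kappa^{s-o(1)}$. All distances are $O(D)$, and fixed powers of $D$ are $\kappa^{-o(1)}$. Hence the same bound holds for the absolute values of the expressions in (7).

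The Gram matrix of the anchors is $I+E$, where $E$ has zero diagonal and $\|E\|\le\kappa^{1-o(1)}$. Thus the coefficients $\omega_y^0$ of $f_0$ differ from 1 by at most $\kappa^{1-o(1)}$. In the sum $\partial_vf_0(a_i)=\sum_y\omega_y^0\,v\cdot F(y-a_i)$, the term $y=a_i$ vanishes, and only $a_{i-1}$, $a_{i+1}$ and the pin of $a_i$ have cost 1. This gives (8), with error at most $\kappa^{2-o(1)}$.

Orthogonal projection gives
$$\langle\psi,\psi'\rangle=\langle\partial_v\phi(a_i),\partial_{v'}\phi(a_l)\rangle-\sum_{y,y'\in Y}\big(v\cdot F(y-a_i)\big)\big((I+E)^{-1}\big)_{yy'}\big(v'\cdot F(y'-a_l)\big).$$
For $l=i$ the sum is $o(1)$, and the claim follows from (7). For $l>i$ replace $(I+E)^{-1}$ by $\sum_{j=0}^m(-E)^j$, at an error of at most $\kappa^{m+1-o(1)}$. The right side becomes a finite sum over walks from $a_i$ to $a_l$ in which consecutive points are distinct. The first term corresponds to the walk with one step. A walk of total cost $s$ contributes at most $\kappa^{s-o(1)}$ in absolute value.

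The cost of a step is at least the amount by which it raises the level. Equality holds only if the step raises the level by one and joins two hubs or two pins. So every walk other than $a_i,a_{i+1},\dots,a_l$ costs at least $l-i+1$ and contributes $o(\kappa_i\cdots\kappa_{l-1})$. If $l=i+1$, the contribution of the remaining walk is given by (7). If $l\geq i+2$, it is
$$-\big(\kappa_i\,v\cdot\Delta_i\big)\,(-\kappa_{i+1})\cdots(-\kappa_{l-2})\,\big(-\kappa_{l-1}\,v'\cdot\Delta_{l-1}\big).$$
Both cases agree with (9). □

In particular, every chain satisfies hypothesis (i) of Lemma 7 for large $D$. We now construct two chains that also satisfy (ii) and (iii).

### 6.2 A chain on the line

Let $d=1$ and $m=p$, and use no pins. For $\xi$ in the unit ball of $\mathbb R^p$, put $a_0=0$ and define the steps $\Delta_i>1$ by
$$F(\Delta_i)=\kappa\,(D+\xi_1+\dots+\xi_i)\qquad(i=0,\dots,p).$$
The function $F$ decreases to zero on $(1,\infty)$, so for large $D$ the steps are well defined and continuous in $\xi$. From $F(D)=\kappa D$ and $(\log F)'(y)=1/y-y$ we get $\Delta_i=D+O(D^{-2})$, and then $\kappa_i=F(\Delta_i)/\Delta_i=\kappa(1+o(1))$.

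Take the probes $(a_k,1)$ for $k=1,\dots,p$. By (8) their slopes are $\kappa(\xi_k+o(1))$, so (iii) holds with $T=I/\kappa$. For (ii), choose the weights
$$\mu_k=D(-\kappa)^k,\qquad\nu_k=D(-\kappa)^{-k}.$$
By Lemma 8 the quotient in (5) is $1+o(1)$ for $j<k$. It is $O(D^{-2})$ for $j=k$, and $O(\kappa^2)$ for $j>k$. So Lemma 7 applies for large $D$, with $|Y|+p=2p+2$.

### 6.3 A chain in higher dimensions

Let $d\ge3$, $q=d-1$ and $p=qm$. Each inner hub will now carry $q$ probes, and its pin will balance their slopes.

Let $W=\mathbf e^\perp$, and fix a positive $\eta<\min(1/3,\varepsilon_p)$. Take the basis $v_1,\dots,v_q$ of $W$ and the numbers $\mu_k,\nu_k$ from Lemma 4. Define $U,V\in W$ by $v_k\cdot U=\mu_k$ and $v_k\cdot V=\nu_k$ for all $k$. These two vectors are linearly independent, because $q\ge2$ and $\mu_k/\nu_k$ depends on $k$.

We also need an orthogonal map $R$ of $W$ with
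$$v_j\cdot Rv_k=0\qquad\text{for }j<k.\tag{10}$$
To obtain it, let Gram–Schmidt orthonormalization turn $v_1,\dots,v_q$ into $e_1,\dots,e_q$, and turn $v_q,\dots,v_1$ into $e_q',\dots,e_1'$. Put $Re_k'=e_k$. Then $Rv_k$ lies in the span of $e_k,\dots,e_q$, which gives (10).

Define the hubs by $a_0=0$, $\Delta_0=D\mathbf e$ and $\Delta_i=\Delta_{i-1}+R^i(V-U)$ for $1\le i\le m$. Then $\kappa_i=\chi_i\kappa$, where $\chi_i>0$ does not depend on $D$. At the hub $a_i$, for $1\le i\le m$, take the $q$ linearly independent directions
$$v_{ik}=R^iv_k+D^{-1}\big(\mu_k-R^iv_k\cdot\Delta_{i-1}\big)\mathbf e.$$
The expression in parentheses does not depend on $D$, so $v_{ik}\to R^iv_k$. By construction,
$$v_{ik}\cdot\Delta_{i-1}=\mu_k,\qquad v_{ik}\cdot\Delta_i=\nu_k.\tag{11}$$

Let $\mathcal B$ be a ball about the origin of $W^m\cong\mathbb R^p$ whose radius is smaller than all the positive numbers $|\chi_{i-1}U-\chi_iV|$. For $\xi=(\xi_1,\dots,\xi_m)\in\mathcal B$, define $\Pi_i\in W$ with $|\Pi_i|>1$ by
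$$F(\Pi_i)=\kappa\big(R^i(\chi_{i-1}U-\chi_iV)+\xi_i\big).$$
The map $F$ is a homeomorphism from $\{y\in W:|y|>1\}$ onto a punctured ball in $W$, and the right side has norm $\Theta(\kappa)$. So for large $D$ the pins are well defined and continuous in $\xi$, and $|\Pi_i|=D+o(1)$.

By (8) and (11), the slope of the probe $(a_i,v_{ik})$ is $\kappa(R^iv_k\cdot\xi_i+o(1))$. The linear map $\xi\mapsto(R^iv_k\cdot\xi_i)_{i,k}$ is invertible and independent of $D$. Hence (iii) holds with $T$ equal to $1/\kappa$ times its inverse.

For (ii), order the probes lexicographically by $(i,k)$. Put $\pi_i=(-\kappa_1)\cdots(-\kappa_{i-1})$, and give the probe $(i,k)$ the weights $\pi_i\mu_k$ and $\nu_k/\pi_i$. By Lemma 8 and (11), the quotient in row $(l,k)$ and column $(i,j)$ of (5) behaves as follows.

(a) If $l<i$, it is $O(\kappa^2)$.

(b) If $l=i$, it tends to $v_k\cdot v_j/(\mu_k\nu_j)$. By Lemma 4 this is 1 for $j<k$, and at most $\eta$ in absolute value otherwise.

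(c) If $l>i$, it tends to $1-\mathbf 1_{l=i+1}\,v_j\cdot Rv_k/(\mu_k\nu_j)$. The subtracted term vanishes for $j<k$ by (10). For $j\ge k$ it is at most $\eta$ in absolute value by Lemma 4.

Every limit is within $\eta<\varepsilon_p$ of the corresponding entry of $L$. So Lemma 7 applies for large $D$, with $|Y|+p=(d+1)m+2$.

### 6.4 The number of bends

**Theorem 9** *Let $d\ge1$, $n\ge4$ and*
$$p=\max\left\{\left\lfloor\frac{n-2}{2}\right\rfloor,\ (d-1)\left\lfloor\frac{n-2}{d+1}\right\rfloor\right\}.$$
*For every bandwidth there is a non-empty open set of configurations of $n$ points in $\mathbb R^d$ on which the solution path of the slab SVM with the Gaussian kernel has at least $(3^p-1)/2$ bends.*

**Proof.** If the first term attains the maximum, apply Lemma 7 to the chain of Section 6.2 and embed the line in $\mathbb R^d$. Otherwise $d\ge3$ and $m=\lfloor(n-2)/(d+1)\rfloor\ge1$, and we apply Lemma 7 to the chain of Section 6.3. In both cases at least $(3^p-1)/2$ mixed patterns occur strictly. Lemma 1 gives the bound for this configuration and for all nearby ones. □

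Taking $d$ large, or $d=n-3$, and comparing with Theorem 6 gives the following.

**Corollary 1** *For every $\lambda\in(1,3)$ there is a fixed dimension in which the Gaussian slab SVM has $\Omega(\lambda^n)$ bends in the worst case. In dimension $n-3$ its worst case is $\Theta(3^n)$.*

The examples can also be placed on any prescribed surface.

**Corollary 2** *Let $\Sigma\subset\mathbb R^3$ be a smooth surface and let $n\ge4$. For every sufficiently small bandwidth $\sigma$ there are $n$ sample points on $\Sigma$ whose solution path has at least $(3^{\lfloor n/2\rfloor-1}-1)/2$ bends.*

**Proof.** Let $t_1,\dots,t_n\in\mathbb R$ be the points constructed for $d=1$ and bandwidth 1. Let $\Gamma$ be a smooth unit speed curve on $\Sigma$, defined near 0. As $\sigma\to0$ we have $|\Gamma(\sigma t_i)-\Gamma(\sigma t_j)|/\sigma\to|t_i-t_j|$. So the Gram matrix of the points $\Gamma(\sigma t_i)$ at bandwidth $\sigma$ converges to that of the $t_i$ at bandwidth 1. By Lemma 1 the strictly occurring patterns persist. □

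## 7 Conclusions

The solution path of the slab SVM has $\Theta(3^n)$ bends in the worst case. Since the path is unique, every algorithm that lists its pieces needs exponential time on some inputs, even for the Gaussian kernel and points on a line. Two gaps remain. Theorem 6 leaves the constant in front of $3^n$ between $1/6$ and $1/4$, and we do not know whether the base 3 is attained in some fixed dimension. Our examples also contain very close pairs of sample points. It would be interesting to know whether a uniform sampling condition, together with a matching bandwidth, forces the path to be short.
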